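\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Sf}{\mathbf{S}_f}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{On the Exact Scope of Dual Characterizations\\ of Error Bounds in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local error bound of a convex inequality is characterized by an inclusion between normal cones and subdifferentials at points of the solution set. The same is true for convex-composite inequalities, and several larger-looking classes have been proposed. We determine how far the characterization extends. For a continuous function $g$ on an Asplund space, it holds for every system formed by $g(x)\le r$ and a convex-composite constraint if and only if the epigraph of $g$ is subsmooth. We then prove that, in a separable Asplund space, the subsmooth sets are locally the solution sets of convex-composite inequalities with an error bound, and that every locally Lipschitz approximately convex function is locally the composition of a continuous convex function with a $C^1$ mapping. Hence, among locally Lipschitz functions on such a space, the characterization holds exactly for the convex-composite ones. The representation of sets fails in $C[0,1]$, which contains a $C^1$ copy of Hilbert space that is not the solution set of any convex-composite inequality.
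\end{abstract}

\section{Introduction}

This paper identifies the nonconvex functions whose error bounds can be recognized from first-order data on the solution set. An error bound estimates the distance to the solution set $\Sf$ of an inequality $f(x)\le 0$ by a multiple of the residual. Hoffman \cite{Hoffman} proved such an estimate for affine systems, and Robinson \cite{Robinson} for convex systems under an interior point condition.

Dual criteria for error bounds are of two kinds. Those of the first kind use subgradients at infeasible points. They go back to Ioffe \cite{Ioffe} and apply to all lower semicontinuous functions (cf.\ \cite{FHKO,NT}). Those of the second kind use feasible points only, and express the existence of uniformly bounded Lagrange multipliers. Lewis and Pang \cite{LP} obtained necessary conditions of this kind for convex inequalities, and Zheng and Ng \cite{ZN04} obtained a characterization. In terms of Fr\'echet normals and subgradients, the condition is
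\begin{equation}\label{D0}
\hat N(\Sf,x)\cap\B_{\X^*}\subseteq[0,\tau]\hat\partial f(x)+\hat\partial^\infty f(x)\quad\text{for all }x\in\Sf\text{ near }\bar x.
\end{equation}
Wei, Th\'era and Yao \cite{WTY} showed that a fuzzy form of \eqref{D0} is necessary for every lower semicontinuous function on an Asplund space (see also \cite{WTY2}). They recovered an exact characterization for $f=\varphi\circ\psi$, where $\varphi$ is convex and $\psi$ is smooth with surjective derivative. Other extensions rest on the approximate convexity of Ngai, Luc and Th\'era \cite{NLT} or on variants of the subsmoothness of Aussel, Daniilidis and Thibault \cite{ADT}; see \cite{LMY,ZN09,ZW}.

In all these works the structural assumption is sufficient for the characterization. It is natural to ask whether any of them is necessary, and whether the intrinsic assumptions really cover more than the convex-composite model. The second question has an answer in $\R^n$. By Spingarn \cite{Spingarn} and Daniilidis and Georgiev \cite{DG}, a locally Lipschitz approximately convex function on $\R^n$ is lower-$C^1$, and so is a convex function of a $C^1$ mapping with values in some $C(K)$. Representations by suprema in infinite dimensions are studied in \cite{DZ,NP}. In particular, Duda and Zaj\'{\i}\v{c}ek \cite{DZ} treat functions with a uniform modulus of semiconvexity on superreflexive spaces. Uniformly smooth kernels, which are available in those spaces, do not exist on $c_0$ or on a general reflexive space.

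We answer both questions in separable Asplund spaces. A single inequality may satisfy the characterization by accident, so we test a function $g$ on the systems $g(x)\le r$, $h(x,r,t)\le0$ with $h$ convex-composite. For continuous $g$ on any Asplund space, the characterization holds for all these systems exactly when $\epi g$ is subsmooth (Theorem~\ref{T2}). If the space is separable and $g$ is locally Lipschitz, this happens exactly when $g$ is itself convex-composite (Theorem~\ref{T4} and Corollary~\ref{C1}). Thus the model of \cite{WTY}, with the surjectivity assumption removed, cannot be enlarged within the locally Lipschitz functions.

Section 2 contains the notation and four lemmas, the last of which is the main tool for the representation theorems. Section 3 proves the results just described, characterizes the solution sets of convex-composite inequalities with an error bound (Theorem~\ref{T3}), and gives a counterexample in $C[0,1]$ (Theorem~\ref{T5}). Section 4 concludes.

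\section{Preliminaries}

Let $\X$ be a real Banach space. We write $\B_{\X^*}$ for the closed unit ball of its dual, $\B(x,r)$ for an open ball, and $\dd(x,A)$ for the distance to a set. Finite products carry the sum norm. The Fr\'echet normal cone to a closed set $A$ at $a\in A$ is
$$
\hat N(A,a):=\{x^*\in\X^*:\langle x^*,u-a\rangle\le o(\|u-a\|)\text{ as }u\to a\text{ in }A\}.
$$
For a proper lower semicontinuous function $f$, the Fr\'echet subdifferential $\hat\partial f(x)$ and the singular subdifferential $\hat\partial^\infty f(x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, lies in $\hat N(\epi f,(x,f(x)))$. Equivalently, $x^*\in\hat\partial f(x)$ when $f(u)\ge f(x)+\langle x^*,u-x\rangle-o(\|u-x\|)$. By \cite[Corollary 1.96]{M},
\begin{equation}\label{dist}
\hat N(A,a)\cap\B_{\X^*}=\hat\partial\dd(\cdot,A)(a).
\end{equation}
The space $\X$ is Asplund if each of its separable subspaces has a separable dual. In such a space, the limiting normal cone $N(A,a)$ consists of the weak$^*$ limits of sequences $x_n^*\in\hat N(A,a_n)$ with $a_n\to a$ in $A$.

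A closed set $A$ is \emph{subsmooth at} $a\in A$ if for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{sub}
\langle x^*,u-x\rangle\le\varepsilon\|x^*\|\,\|u-x\|\quad\forall x,u\in A\cap\B(a,\delta),\ \forall x^*\in\hat N(A,x).
\end{equation}
It is \emph{subsmooth} if this holds at all its points. The definition in \cite{ADT} is stated with Clarke normals; we only use the form \eqref{sub}.

A real function $f$ on an open set is \emph{approximately convex} \cite{NLT} if for each point $a$ and each $\varepsilon>0$ there is $\delta>0$ such that
$$
f(\lambda x+(1-\lambda)u)\le\lambda f(x)+(1-\lambda)f(u)+\varepsilon\lambda(1-\lambda)\|x-u\|
$$
for all $x,u\in\B(a,\delta)$ and $\lambda\in[0,1]$. It is \emph{convex-composite} if near each point it has the form $\varphi\circ\psi$, where $\psi$ is a $C^1$ mapping into a Banach space $\Y$ and $\varphi:\Y\to\R$ is continuous and convex. No condition is imposed on $\nabla\psi$.

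The first lemma collects known facts (cf.\ \cite{ADT,DG,NLT}). We recall the short proofs.

\begin{lemma}\label{L1}
Let $f$ be locally Lipschitz on an open set $U\subseteq\X$.
\begin{itemize}
\item[\rm(a)] If $f$ is convex-composite, then it is approximately convex.
\item[\rm(b)] The function $f$ is approximately convex if and only if $\hat\partial f$ has nonempty values and, for each $a\in U$ and $\varepsilon>0$, there is $\delta>0$ such that
\begin{equation}\label{ac}
f(u)\ge f(x)+\langle x^*,u-x\rangle-\varepsilon\|u-x\|\quad\forall x,u\in\B(a,\delta),\ \forall x^*\in\hat\partial f(x).
\end{equation}
\item[\rm(c)] If $U=\X$ is Asplund, then $f$ is approximately convex if and only if $\epi f$ is subsmooth.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On a ball where $\psi-\nabla\psi(a)$ is $\eta$-Lipschitz,
$$
\|\psi(\lambda x+(1-\lambda)u)-\lambda\psi(x)-(1-\lambda)\psi(u)\|\le2\eta\lambda(1-\lambda)\|x-u\|.
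$$
The claim follows because $\varphi$ is convex and locally Lipschitz.

(b) Approximate convexity bounds the Clarke derivative $f^\circ(x;u-x)$ by $f(u)-f(x)+\varepsilon\|u-x\|$. Thus \eqref{ac} holds for all Clarke subgradients, and taking $a=x$ shows that these are exactly the Fr\'echet subgradients. For the converse, apply \eqref{ac} with base point $\lambda x+(1-\lambda)u$ to $x$ and to $u$, and average.

(c) Weak$^*$ convergent sequences are bounded, so passing to the limit in \eqref{sub} gives
\begin{equation}\label{reg}
N(A,a)=\hat N(A,a)\quad\text{whenever $A$ is subsmooth at $a$.}
\end{equation}
The nonzero Fr\'echet normals to $\epi f$ occur at points $(x,f(x))$ and are the positive multiples of $(x^*,-1)$ with $x^*\in\hat\partial f(x)$. Since $f$ is locally Lipschitz, \eqref{sub} for $\epi f$ is therefore equivalent to \eqref{ac}. Limiting subgradients of $f$ exist everywhere \cite[Corollary 2.25]{M}, so $\hat\partial f$ has nonempty values by \eqref{reg} when $\epi f$ is subsmooth. Now use (b).
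\end{proof}

The next lemma is the approximate projection theorem of Zheng and Ng \cite[Theorem 3.1]{ZN08}.

\begin{lemma}\label{L2}
Let $A$ be a nonempty closed subset of an Asplund space, $x\notin A$ and $\beta\in(0,1)$. There are $z\in\bd(A)$ and a unit vector $z^*\in\hat N(A,z)$ such that $\beta\|x-z\|<\dd(x,A)$ and $\beta\|x-z\|<\langle z^*,x-z\rangle$.
\end{lemma}

\begin{lemma}\label{L3}
Let $\X$ be Asplund, let $f$ be proper and lower semicontinuous with subsmooth epigraph, and let $h:\X\to\R$ be convex-composite. Then $E:=\epi f\cap\epi h$ is subsmooth, and
$$
\hat N(E,z)\subseteq\hat N(\epi f,z)+\hat N(\epi h,z)\quad\forall z\in E.
$$
\end{lemma}

\begin{proof}
We use the intersection rule \cite[Corollary 3.5]{M}: the inclusion $N(A_1\cap A_2,z)\subseteq N(A_1,z)+N(A_2,z)$ holds for closed sets in an Asplund space if $N(A_1,z)\cap-N(A_2,z)=\{0\}$ and one of the sets is sequentially normally compact at $z$. The epigraph of a locally Lipschitz function has the latter property.

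Both epigraphs satisfy \eqref{reg}. Every normal $(x^*,-\alpha)$ to an epigraph has $\alpha\ge0$, and for $\epi h$ one also has $\|x^*\|\le L\alpha$, where $L$ is a local Lipschitz constant. Hence the rule applies and gives the inclusion. The same inequalities show that the summands in a decomposition $n=n_1+n_2$ have norm at most $(2+L)\|n\|$. Adding \eqref{sub} for the two epigraphs proves that $E$ is subsmooth.
\end{proof}

The last lemma says that one smooth mapping can absorb any locally vanishing first-order defect, at all base points simultaneously. The bumps in Step 1 are a version of Fry's sup-partitions of unity \cite{Fry}, which are related to Aharoni's embedding \cite{Aharoni} (see \cite{HJ}). We add them over a range of scales that depends on the base point.

\begin{lemma}\label{L4}
Let $\X$ be a separable Asplund space or a superreflexive space, and let $A\subseteq\X$ be nonempty, closed and bounded. Let $e:A\times A\to\R$ satisfy $e(c,u)\le M\|u-c\|$ for some $M>0$. Suppose that for each $a\in A$ and $\varepsilon>0$ there is $\delta>0$ such that
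$$
e(c,u)\le\varepsilon\|u-c\|\quad\forall c,u\in A\cap\B(a,\delta).
$$
Then there are a Banach space $Z$, a bounded $C^1$ mapping $\chi:\X\to Z$ and a bounded family $(\mu_c)_{c\in A}$ in $Z^*$ such that
\begin{equation}\label{gadget}
\nabla\chi(c)^*\mu_c=0\quad\text{and}\quad e(c,u)+\langle\mu_c,\chi(u)-\chi(c)\rangle\le0\quad\forall c,u\in A.
\end{equation}
If $\X$ is separable, then $Z$ can be chosen with separable dual.
\end{lemma}

\begin{proof}
The statement is unaffected by equivalent renorming and by multiplying $e$ by a positive constant. By the classical renorming theorems (see \cite{DGZ}), we may assume that the norm is $C^1$ away from $0$ in the separable case and uniformly Fr\'echet differentiable in the superreflexive case. We may also assume that $\operatorname{diam}A\le1$ and $M=1$.

\emph{Step 1: bumps.} For $c\in A$ and integers $j\ge0$ we construct $2$-Lipschitz $C^1$ functions $b_{j,c}:\X\to[0,2^{-j}]$ such that
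\begin{equation}\label{bump}
b_{j,c}=2^{-j}\ \text{ on }\B(c,2^{-j-1}),\qquad b_{j,c}=0\ \text{ outside }\B(c,7\cdot2^{-j}),
\end{equation}
and such that, for each fixed $j$, the family $(\nabla b_{j,c})_{c\in A}$ is equicontinuous at every point.

In the superreflexive case take $b_{j,c}(u):=2^{-j}\theta(2^j\|u-c\|)$, where $\theta:\R\to[0,1]$ is smooth and $2$-Lipschitz, equals $1$ on $(-\infty,\frac12]$ and vanishes on $[2,\infty)$.

In the separable case let $(x_i)_{i\ge1}$ be dense in $\X$, and define on $\R^i$
$$
q_i(t):=\min\{t_1-1,\dots,t_{i-1}-1,\,4-t_i\}.
$$
Let $m_i$ be the convolution of $\min\{1,\max\{0,2q_i-\frac12\}\}$ with a smooth probability density supported in $[-\frac18,\frac18]^i$. Then $m_i$ is $2$-Lipschitz for the maximum norm, vanishes where $q_i\le0$, equals $1$ where $q_i\ge1$, and does not depend on $t_i$ where $t_i<1$. Put
$$
\theta_i(u):=m_i(\|u-x_1\|,\dots,\|u-x_i\|).
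$$
This function vanishes outside $\B(x_i,4)$ and on $\B(x_l,1)$ for each $l<i$. Hence $\theta_i$ is $C^1$ and $2$-Lipschitz, and by density the family of supports of the $\theta_i$ is locally finite. Let $i(y)$ be the least $i$ with $\|y-x_i\|<\frac52$. Then $\theta_{i(y)}$ equals $1$ on $\B(y,\frac12)$ and vanishes outside $\B(y,7)$. Thus $b_{j,c}(u):=2^{-j}\theta_{i(2^jc)}(2^ju)$ has the required properties, equicontinuity being a consequence of local finiteness.

\emph{Step 2: summation over scales.} For $k\ge1$ and $x\in\X$, let $\rho_k(x)$ be the supremum of all $r\in(0,1]$ such that $e(c,u)\le4^{-k}\|u-c\|$ for all $c,u\in A\cap\B(x,r)$. The function $\rho_k$ is positive and $1$-Lipschitz on $\X$. For $c\in A$, let $J_k(c)$ be the least integer $J$ with $2^{3-J}\le\rho_k(c)$, so that
\begin{equation}\label{rho}
\rho_k(c)<2^{4-j}\quad\text{for }j\le J_k(c).
\end{equation}
Define
$$
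p_{k,c}:=\sum_{j=0}^{J_k(c)}b_{j,c},\qquad \chi_k(u):=(p_{k,c}(u))_{c\in A}\in\ell^\infty(A).
$$
By \eqref{bump}, $0\le p_{k,c}\le p_{k,c}(c)\le2$. Moreover, $\nabla b_{j,c}(u)\ne0$ forces $2^j\|u-c\|\in[\frac12,7]$, which happens for at most four values of $j$. Hence $\|\nabla p_{k,c}\|\le8$.

Fix $x\in\X$. If $j\le J_k(c)$ and $b_{j,c}$ is not identically zero on $\B(x,\rho_k(x)/2)$, then
$$
\rho_k(x)\le\rho_k(c)+\|c-x\|<16\cdot2^{-j}+\tfrac12\rho_k(x)+7\cdot2^{-j},
$$
so $2^j<46/\rho_k(x)$. Thus only finitely many scales, independent of $c$, contribute near $x$. It follows that $(\nabla p_{k,c})_{c\in A}$ is equicontinuous at every point. Therefore $\chi_k$ is $C^1$, with $\|\chi_k\|\le2$ and $\|\nabla\chi_k\|\le8$.

If $\rho_k(c)\le\|u-c\|\le1$, choose $j$ with $2^{3-j}\le\|u-c\|<2^{4-j}$. Then $0\le j\le J_k(c)$ and $b_{j,c}(u)=0$, whence
\begin{equation}\label{cone}
p_{k,c}(c)-p_{k,c}(u)\ge2^{-j}\ge\|u-c\|/16.
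\end{equation}

\emph{Step 3: the mapping.} Let $Z_k\subseteq\ell^\infty(A)$ be the closed span of $\chi_k(\X)$, and let $Z$ be the $c_0$-sum of the spaces $Z_k$. Put
$$
\chi:=(2^{-k}\chi_k)_{k\ge1},\qquad\langle\mu_c,z\rangle:=64\sum_{k\ge1}2^{-k}z_k(c).
$$
By uniform convergence, $\chi$ is bounded and $C^1$. Also $\|\mu_c\|\le64$, and
\begin{equation}\label{sum}
\langle\mu_c,\chi(c)-\chi(u)\rangle=\sum_{k\ge1}4^{3-k}\big(p_{k,c}(c)-p_{k,c}(u)\big)\quad\forall u\in\X.
\end{equation}
All terms are nonnegative, so $\mu_c\circ\chi$ is maximal at $c$. This gives the first part of \eqref{gadget}, and the second part when $e(c,u)\le0$. If $e(c,u)>0$, choose $k\ge1$ with $4^{-k}\|u-c\|<e(c,u)\le4^{1-k}\|u-c\|$. Then $\|u-c\|\ge\rho_k(c)$, and by \eqref{cone} the $k$th term of \eqref{sum} is at least $4^{1-k}\|u-c\|\ge e(c,u)$.

\emph{Step 4: the dual of $Z$.} Let $\X$ be separable and fix $k$. Put $T_c:=\{(j,i(2^jc)):0\le j\le J_k(c)\}$. Let $K$ be the closure of $\{T_c:c\in A\}$ in the compact space of all sets of pairs of integers, with the product topology.

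We claim that every $T\in K$ is finite. Each finite part of $T$ lies in some $T_c$. So $T$ has at most one pair for each $j$, and
$$
\|2^{-j}x_i-2^{-j'}x_{i'}\|\le3(2^{-j}+2^{-j'})\quad\forall(j,i),(j',i')\in T.
$$
If $T$ were infinite, the points $2^{-j}x_i$ would converge to some $x$ as $j\to\infty$. By \eqref{rho}, $\rho_k(2^{-j}x_i)\le19\cdot2^{-j}$ for $(j,i)\in T$. This gives $\rho_k(x)=0$, a contradiction.

Hence $K$ is countable and $C(K)^*=\ell^1(K)$ is separable. Evaluation at the points $T_c$ embeds $C(K)$ isometrically in $\ell^\infty(A)$. By Steps 1 and 2, each $\chi_k(u)$ is a finite linear combination of indicators of sets $\{c:(j,i)\in T_c\}$, and so lies in the image of $C(K)$. Thus every $Z_k^*$ is separable, and so is $Z^*$.
\end{proof}

\section{Main Results}

We first show that subsmoothness of the epigraph is sufficient for the dual characterization, and then that it is necessary. After that we identify subsmoothness with convex-composite structure.

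\medskip
\emph{Except in Theorem~\ref{T5}, $\X$ denotes an Asplund space.}
\medskip

For a proper lower semicontinuous function $f$, put $\Sf:=\{x:f(x)\le0\}$ and $f_+:=\max\{f,0\}$. We say that $f$ has a \emph{local error bound} at $\bar x\in\Sf$ if there are $\tau,\delta>0$ such that
\begin{equation}\label{EB}
\dd(x,\Sf)\le\tau f_+(x)\quad\forall x\in\B(\bar x,\delta).
\end{equation}
We say that $f$ satisfies the \emph{dual condition} at $\bar x$ if there are $\tau,\delta>0$ such that
\begin{equation}\label{D}
\hat N(\Sf,x)\cap\B_{\X^*}\subseteq[0,\tau]\hat\partial f(x)+\hat\partial^\infty f(x)\quad\forall x\in\Sf\cap\B(\bar x,\delta),
\end{equation}
where $[0,\tau]\emptyset:=\{0\}$. The right-hand side of \eqref{D} is the set of all $x^*$ such that $(x^*,-\alpha)\in\hat N(\epi f,(x,f(x)))$ for some $\alpha\in[0,\tau]$. The infima of the constants $\tau$ in \eqref{EB} and \eqref{D} are denoted by $\tau(f,\bar x)$ and $\tau^*(f,\bar x)$, with $\inf\emptyset=+\infty$.

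The following theorem is essentially known (cf.\ \cite{WTY,ZN09,ZW}). We prove it in the form needed for the converse.

\begin{theorem}\label{T1}
Suppose that $\epi f$ is subsmooth and $\bd(\Sf)\subseteq f^{-1}(0)$; the latter is automatic for continuous $f:\X\to\R$. Then $\tau(f,\bar x)=\tau^*(f,\bar x)$ for every $\bar x\in\Sf$. In particular, the local error bound and the dual condition are equivalent.
\end{theorem}

\begin{proof}
Both numbers vanish at interior points of $\Sf$, so let $\bar x\in\bd(\Sf)$.

Assume \eqref{EB}. Let $x\in\Sf\cap\B(\bar x,\delta)$ and $0\ne x^*\in\hat N(\Sf,x)\cap\B_{\X^*}$. Then $f(x)=0$, and $x^*/\tau\in\hat\partial f_+(x)$ by \eqref{dist}. Lemma~\ref{L3} with $h=0$ gives $(x^*,-\alpha)\in\hat N(\epi f,(x,0))$ for some $\alpha\in[0,\tau]$. Thus \eqref{D} holds.

Assume \eqref{D} and let $\varepsilon\in(0,\frac12)$. Choose $\delta_1\le\delta$ so that $\epi f$ satisfies \eqref{sub} on $\B((\bar x,0),\delta_1)$ with constant $\varepsilon/\max\{1,\tau\}$. Let $x\notin\Sf$ with $\|x-\bar x\|<\min\{\delta_1/3,\tau\delta_1/2\}$. If $f(x)\ge\delta_1/2$, then $\dd(x,\Sf)\le\tau f(x)$. Otherwise take $z,z^*$ from Lemma~\ref{L2} for $A=\Sf$ and $\beta\in(\frac12,1)$. Then $\|z-\bar x\|<\delta_1$ and $f(z)=0$, so $(z^*,-\alpha)\in\hat N(\epi f,(z,0))$ for some $\alpha\in[0,\tau]$. Therefore
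$$
\beta\|x-z\|-\tau f(x)\le\langle z^*,x-z\rangle-\alpha f(x)\le\varepsilon\big(\|x-z\|+f(x)\big).
$$
Letting $\beta\uparrow1$ gives $\dd(x,\Sf)\le\frac{\tau+\varepsilon}{1-\varepsilon}f(x)$. Hence $\tau(f,\bar x)\le\tau$.
\end{proof}

\begin{remark}
Both implications fail for general locally Lipschitz functions. The function $f(x)=\min\{x,2x\}$ has an error bound at $0$, while $\hat\partial f(0)=\emptyset$ and $\hat\partial^\infty f(0)=\{0\}$. So the tolerance in the fuzzy inclusion of \cite[Theorem 3.2]{WTY} cannot be set to zero in general, which answers a question raised there. The function $f(x,y)=\min\{|y|,|y-x^2|+x^4\}$ satisfies \eqref{D} with $\tau=1$ on $\Sf=\R\times\{0\}$, but $f(x,x^2)\le x^4$, so it has no local error bound at the origin.
\end{remark}

For a continuous function $g:\X\to\R$ we now consider the systems $g(x)\le r$, $h(x,r,t)\le0$, that is, the inequalities
\begin{equation}\label{sys}
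f(x,r,t):=\max\{g(x)-r,\ h(x,r,t)\}\le0,\qquad(x,r,t)\in\X\times\R\times\R.
\end{equation}
The next theorem shows that every failure of subsmoothness is detected by one of them.

\begin{theorem}\label{T2}
Let $g:\X\to\R$ be continuous. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For every convex-composite $h$, the function $f$ in \eqref{sys} has a local error bound at each solution where it satisfies the dual condition.
\item[\rm(ii)] For every convex-composite $h$, the function $f$ in \eqref{sys} satisfies $\tau(f,\cdot)=\tau^*(f,\cdot)$ on $\Sf$.
\item[\rm(iii)] The set $\epi g$ is subsmooth.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (iii). The epigraph of $(x,r,t)\mapsto g(x)-r$ is the image of $\epi g\times\R^2$ under a linear isomorphism, and so is subsmooth. By Lemma~\ref{L3}, $\epi f$ is subsmooth, and Theorem~\ref{T1} gives (ii). Clearly (ii) implies (i).

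Now suppose that $C:=\epi g$ is not subsmooth at $\bar z=(\bar x,\bar r)$. We construct $h$ for which (i) fails. Write $G(z):=g(x)-r$ for $z=(x,r)$, and note that $\dd(z,C)\le G_+(z)$.

\emph{Step 1: chords.} There are $\kappa>0$, points $z_k=(x_k,r_k)$ and $u_k$ of $C$ tending to $\bar z$, and unit vectors $z_k^*\in\hat N(C,z_k)$ such that
$$
\langle z_k^*,d_k\rangle>\kappa,\qquad\text{where }d_k:=(u_k-z_k)/\|u_k-z_k\|.
$$
As $z_k^*$ is a Fr\'echet normal, $z_k+sd_k\notin C$ for small $s>0$. Let $\ell_k\le\|u_k-z_k\|$ be the least $s>0$ with $z_k+sd_k\in C$. By continuity, $G(z_k+\ell_kd_k)=0$. So there is $m_k\in(0,\ell_k)$ such that
\begin{equation}\label{chord}
G(z_k+sd_k)>0\ \text{ for }0<s\le m_k,\qquad G(z_k+m_kd_k)\le m_k/k.
\end{equation}
Passing to a subsequence, we assume that $\|z_k-\bar z\|\le8^{-k}$, that $m_k\le8^{-k}$, and that $g\le\bar r+8^{-k}$ on the segment $[\bar x,x_k]$.

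\emph{Step 2: the constraint.} The polygonal path through
$$
\bar z,\quad(\bar x,\bar r+8^{-k}),\quad(x_k,\bar r+8^{-k}),\quad z_k
$$
lies in $C$, and its sides have length at most $2\cdot8^{-k}$. For $k\ge1$, divide $[2^{-k},2^{1-k}]$ into seven equal intervals and call the middle one $I_k$. Let $\gamma$ run along the three sides on the first three intervals, stay at $z_k$ on $I_k$, and run back on the last three. On each side use one fixed $C^1$ profile with zero velocity at both ends. Put $\gamma(t):=\bar z$ for all other $t$. Since $\|\gamma'\|=O(4^{-k})$ on $[2^{-k},2^{1-k}]$, the curve $\gamma:\R\to C$ is $C^1$ and is Lipschitz with some constant $L\ge1$.

Choose $C^1$ functions $b_k:\R\to[0,m_k]$, supported in the interior of $I_k$, with $|b_k'|=O(4^{-k})$ and $b_k(t_k)=m_k$ for some $t_k$. Then $b(t):=(2^kb_k(t))_k$ defines a $C^1$ curve in $c_0$. For $w\in\X\times\R$ and $y\in c_0$ put
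$$
\varphi(w,y):=\inf\Big\{\Big\|w-\sum_ks_kd_k\Big\|+\sum_k(s_k-2^{-k}y_k)_+\ :\ s\in\ell^1,\ s\ge0\Big\}.
$$
This function is convex and Lipschitz, so $h(z,t):=\varphi(z-\gamma(t),b(t))$ is convex-composite. Replacing $s_k$ by $\min\{s_k,b_k(t)\}$ does not increase the expression being minimized. Hence
$$
h(z,t)=\dd\big(z-z_k,[0,b_k(t)]d_k\big)\ \text{ for }t\in I_k,\qquad h(z,t)=\|z-\gamma(t)\|\ \text{ for other }t.
$$
By \eqref{chord}, the function $f=\max\{G,h\}\ge0$ has the solution set $\Sf=\{(\gamma(t),t):t\in\R\}$.

\emph{Step 3: the dual condition holds.} Put $\tau:=1+2/\kappa$ and fix $t_0\in\R$. We claim that
\begin{equation}\label{growth}
\|z-\gamma(t)\|\le\tau f(z,t)+o\big(\|z-\gamma(t_0)\|+|t-t_0|\big).
\end{equation}
If $b_k(t_0)=0$ for all $k$, the nonnegative $C^1$ function $\sum_kb_k$ is $o(|t-t_0|)$. Then \eqref{growth} follows from $\|z-\gamma(t)\|\le h(z,t)+\sum_kb_k(t)$.

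If $b_k(t_0)>0$, then $t\in I_k$ and $\gamma(t)=z_k$ for $t$ near $t_0$. Put $w:=z-z_k$ and choose $s\ge0$ with $\|w-sd_k\|=h(z,t)$. By \eqref{dist},
$$
\kappa s\le\langle z_k^*,w\rangle+h(z,t)\le\dd(z,C)+h(z,t)+o(\|w\|)\le2f(z,t)+o(\|w\|).
$$
Since $\|w\|\le s+f(z,t)$, we again obtain \eqref{growth}.

Let $(z^*,t^*)\in\hat N(\Sf,(\gamma(t_0),t_0))$ have norm at most $1$. It annihilates $(\gamma'(t_0),1)$, so
$$
\langle z^*,z-\gamma(t_0)\rangle+t^*(t-t_0)=\langle z^*,z-\gamma(t)\rangle+o(|t-t_0|).
$$
By \eqref{growth}, $(z^*,t^*)\in\tau\hat\partial f(\gamma(t_0),t_0)$. Thus \eqref{D} holds on all of $\Sf$ with the same $\tau$.

\emph{Step 4: the error bound fails.} The points $q_k:=(z_k+m_kd_k,t_k)$ tend to $(\bar z,0)\in\Sf$, and $f(q_k)\le m_k/k$ by \eqref{chord}. The function $(z,t)\mapsto\|z-\gamma(t)\|$ is $L$-Lipschitz and vanishes on $\Sf$, so $\dd(q_k,\Sf)\ge m_k/L$. Hence $f$ has no local error bound at $(\bar z,0)$.
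\end{proof}

We turn to the meaning of subsmoothness. The next two theorems show that it is the intrinsic description of the convex-composite model, for sets and for functions.

\begin{theorem}\label{T3}
Let $\X$ be separable or superreflexive. A closed set $S\subseteq\X$ is subsmooth if and only if, for each $\bar x\in S$, there is a convex-composite function $f=\varphi\circ\psi$ on $\X$ such that $\Sf$ coincides with $S$ near $\bar x$ and $f$ has a local error bound at $\bar x$. If $\X$ is separable, $\psi$ can be chosen with values in a separable Asplund space.
\end{theorem}

\begin{proof}
\emph{The sufficiency part.} By Lemma~\ref{L1} and Theorem~\ref{T1}, $f$ satisfies \eqref{D}, and $\hat\partial^\infty f=\{0\}$. So each unit normal $x^*$ to $S$ at a point $x$ near $\bar x$ lies in $[0,\tau]\hat\partial f(x)$, and $f(x)=0$. By \eqref{ac}, $\langle x^*,u-x\rangle\le\tau\varepsilon\|u-x\|$ whenever $x,u\in S$ are close enough to $\bar x$. Thus $S$ is subsmooth at $\bar x$.

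\emph{The necessity part.} Put $A:=\{c\in S:\|c-\bar x\|\le1\}$ and $V_c:=\hat N(S,c)\cap\B_{\X^*}$. By \eqref{sub}, Lemma~\ref{L4} applies to $e(c,u):=\sup_{v\in V_c}\langle v,u-c\rangle$. Define $\psi(x):=(x,\chi(x))\in\X\times Z$ and
$$
\varphi(x,z):=\sup\big\{\langle v,x-c\rangle+\langle\mu_c,z-\chi(c)\rangle:\ c\in A,\ v\in V_c\big\}.
$$
The function $\varphi$ is finite, convex and Lipschitz. For $f:=\varphi\circ\psi$, \eqref{gadget} gives $A\subseteq\Sf$.

Choose $\delta\in(0,\frac13)$ so that $\|\mu_c\|\,\|\nabla\chi(x)-\nabla\chi(x')\|\le\frac14$ for all $c\in A$ and $x,x'\in\B(\bar x,3\delta)$. Let $x\in\B(\bar x,\delta)\setminus S$. Lemma~\ref{L2} with $\beta=\frac12$ gives $c\in S\cap\B(\bar x,3\delta)\subseteq A$ and $v\in V_c$ with $\langle v,x-c\rangle\ge\frac12\|x-c\|$. Since $\nabla\chi(c)^*\mu_c=0$, the mean value inequality yields
$$
f(x)\ge\tfrac12\|x-c\|-\tfrac14\|x-c\|\ge\tfrac14\dd(x,A)>0.
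$$
Thus $\Sf$ and $S$ coincide in $\B(\bar x,\delta)$, and \eqref{EB} holds with $\tau=4$.
\end{proof}

\begin{theorem}\label{T4}
Let $\X$ be separable or superreflexive. A locally Lipschitz function $g$ on an open subset of $\X$ is approximately convex if and only if it is convex-composite. If $\X$ is separable, the inner mappings can be chosen with values in separable Asplund spaces.
\end{theorem}

\begin{proof}
One implication is Lemma~\ref{L1}(a). Let $g$ be approximately convex, and let $A$ be a closed ball on a neighborhood of which $g$ is Lipschitz. Choose $v_c\in\hat\partial g(c)$ for $c\in A$. By Lemma~\ref{L1}(b), Lemma~\ref{L4} applies to $e(c,u):=g(c)+\langle v_c,u-c\rangle-g(u)$. The function
$$
\varphi(x,z):=\sup_{c\in A}\big\{g(c)+\langle v_c,x-c\rangle+\langle\mu_c,z-\chi(c)\rangle\big\}
$$
is finite, convex and Lipschitz on $\X\times Z$. At $(x,z)=(u,\chi(u))$ with $u\in A$, every term is at most $g(u)$ by \eqref{gadget}, and the term $c=u$ equals $g(u)$. Hence $g(u)=\varphi(u,\chi(u))$ on $A$.
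\end{proof}

The superreflexive case of Theorem~\ref{T4} is close to \cite{DZ}, the difference being that no uniform modulus is assumed. The separable case covers $c_0$ and all separable reflexive spaces. Combined with Theorem~\ref{T2}, it gives the answer announced in the introduction.

\begin{corollary}\label{C1}
Let $g:\X\to\R$ be locally Lipschitz. The dual condition characterizes the local error bounds of all systems \eqref{sys} with convex-composite $h$ if and only if the restriction of $g$ to every closed separable subspace is convex-composite. If $\X$ is separable or superreflexive, this holds if and only if $g$ is convex-composite.
\end{corollary}

\begin{proof}
By Theorem~\ref{T2} and Lemma~\ref{L1}(c), the first property is equivalent to approximate convexity of $g$. A failure of approximate convexity is witnessed by countably many points, and hence occurs in a closed separable subspace. Such subspaces are Asplund, so Theorem~\ref{T4} gives both assertions.
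\end{proof}

\begin{remark}
Consider a class of locally Lipschitz functions on separable Asplund spaces that contains the convex-composite functions and is stable under finite maxima, addition of linear terms and addition of real variables. If the dual condition implies the local error bound throughout this class, then by Theorems~\ref{T2} and \ref{T4} and Lemma~\ref{L1}(c) the class contains no other functions.
\end{remark}

Finally, we show that Theorem~\ref{T3} fails in general separable Banach spaces, even if the range of $\psi$ is arbitrary and no error bound is required. Step 3 below adapts the classical argument against smooth bump functions \cite{BF,LW}, in which one moves along directions that the current derivative almost annihilates. We arrange that all such walks end on a smooth manifold, although none of their steps lies in it.

\begin{theorem}\label{T5}
There are a separable Hilbert space $H$, a bi-Lipschitz $C^1$ embedding $\Phi:H\to C[0,1]$ and a point $\bar p$ of the closed subsmooth set $S:=\Phi(H)$ with the following property. No open neighborhood $U$ of $\bar p$ carries a locally Lipschitz approximately convex function $f$ with $S\cap U=\{x\in U:f(x)\le0\}$. In particular, near $\bar p$ the set $S$ is neither the solution set of a convex-composite inequality nor the zero set of a $C^1$ mapping into a Banach space.
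\end{theorem}

\begin{proof}
Fix a smooth function $\theta:\R\to[0,1]$ supported in $[0.9,1.1]$ with $\theta(1)=1$. Choose $k_0\ge1$ such that $16\|\theta'\|_\infty\sum_{k\ge k_0}2^{-k}\le\frac15$.

\emph{Step 1: the space.} Put $T:=\sum_{k\ge k_0}2^{-k}$. Divide $[0,T)$ into consecutive \emph{stages} $k=k_0,k_0+1,\dots$, where stage $k$ consists of $4^k$ consecutive closed \emph{periods} of length $8^{-k}$. Let $\mathcal T$ be the countable tree of finite sequences
$$
\sigma=((s_1,n_1),\dots,(s_m,n_m)),\qquad m\ge0,
$$
where $n_i\in\mathbb N$, the numbers $0=s_0<s_1<\dots<s_m<T$ are rational, and each step $[s_{i-1},s_i]$ lies in one period. Write $\nu\preceq\sigma$ if $\nu$ is an initial segment of $\sigma$, and call $s_m$ the time of $\sigma$. For $\sigma\ne\emptyset$, let $l(\sigma)$ and $k(\sigma)$ be the length and the stage of its last step. Let $a(\sigma)$ be the proper initial segment of $\sigma$ whose time is the left endpoint of the period containing that step.

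Let $H:=\ell^2(\mathcal T)$, with basis $(e_\sigma)$ and closed unit ball $B$. We identify $H$ isometrically with the subspace of $\ell^\infty(B)$ formed by the functions $y\mapsto\langle x,y\rangle$. For $\sigma\ne\emptyset$ define $d_\sigma\in\ell^\infty(B)$ by
$$
d_\sigma(y):=\begin{cases}y(a(\sigma))&\text{if }\sum_{\nu\succeq\sigma}y(\nu)^2\ge4^{-k(\sigma)},\\0&\text{otherwise.}\end{cases}
$$
The closed span of $H$ and all $d_\sigma$ is separable, so by the Banach--Mazur theorem we may regard it as a subspace of $C[0,1]$. We have $\|d_\sigma\|\le1$ and the following two facts.

(a) If the nodes $\sigma^n$ differ only in their last integer $n_m=n$, then $d_{\sigma^n}\to0$ weakly. Indeed, these nodes have a common stage $k$ and disjoint sets of successors. So for each $y$ at most $4^k$ of the numbers $d_{\sigma^n}(y)$ are nonzero, and all finite sums $\sum\pm d_{\sigma^n}$ have norm at most $4^k$.

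(b) $\dd(d_\sigma,H)>\frac13$. Indeed, $d_\sigma$ equals $1/\sqrt2$ at the two points $(e_{a(\sigma)}\pm e_\sigma)/\sqrt2$ and vanishes at their midpoint.

Put
$$
p_\sigma:=\sum_{\emptyset\ne\nu\preceq\sigma}l(\nu)d_\nu,\qquad x_\sigma:=\sum_{\emptyset\ne\nu\preceq\sigma}l(\nu)e_{a(\nu)}.
$$
Call an infinite branch $\omega$ \emph{complete} if its times tend to $T$. Let $p_\omega$ and $x_\omega$ be the limits of these sums along $\omega$.

\emph{Step 2: the manifold.} Let $\mathcal T_k$ be the set of nodes whose time is the end of stage $k$. For $\nu\in\mathcal T_k$ put
$$
w_\nu:=\sum_{\sigma\preceq\nu,\ k(\sigma)=k}l(\sigma)\big(d_\sigma-e_{a(\sigma)}\big).
$$
We claim that $\|w_\nu\|\le2\cdot8^{-k}$. Fix $y\in B$. The terms vanish at $y$ before the first node $\sigma_0$ in the sum, if there is one, with $\sum_{\eta\succeq\sigma_0}y(\eta)^2<4^{-k}$. From that node on, $d_\sigma(y)=0$. The period containing the last step of $\sigma_0$ contributes at most $8^{-k}$ in absolute value. The later periods of the stage, at most $4^k$ in number, contribute $8^{-k}|y(\eta)|$ for distinct nodes $\eta\succeq\sigma_0$. By the Cauchy--Schwarz inequality their total is at most $8^{-k}\cdot2^k\cdot2^{-k}$, which proves the claim.

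For $\nu\in\mathcal T_k$, let $P_\nu$ be the orthogonal projection of $H$ onto the coordinates $\sigma\succeq\nu$ whose time is less than the end of stage $k+1$. These projections are mutually orthogonal. Put $P_k:=\sum_{\nu\in\mathcal T_k}P_\nu$ and
$$
Q_k(x):=\sum_{\nu\in\mathcal T_k}\theta\big(4^{k+1}\|P_kx\|\big)\,\theta\big(4^{k+1}\|P_\nu x\|\big)\,w_\nu .
$$
On the support of the term $\nu$ we have $4^{k+1}\|P_{\nu'}x\|\le(1.1^2-0.9^2)^{1/2}<0.7$ for all $\nu'\ne\nu$. The supports are therefore uniformly separated. Hence $Q_k$ is $C^1$, with $\|Q_k\|\le2\cdot8^{-k}$ and $\|\nabla Q_k\|\le16\|\theta'\|_\infty2^{-k}$. It follows that $Q:=\sum_{k\ge k_0}Q_k$ is $C^1$ and $\frac15$-Lipschitz.

Put $\Phi(x):=x+Q(x)$. This mapping is $C^1$ and bi-Lipschitz, so $S=\Phi(H)$ is closed. Every Fr\'echet or Clarke normal to $S$ at $\Phi(x)$ annihilates the range of $\nabla\Phi(x)$. The continuity of $\nabla\Phi$ and the mean value inequality then show that $S$ is subsmooth.

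If a complete branch $\omega$ passes through $\nu\in\mathcal T_k$, then $P_kx_\omega=P_\nu x_\omega$ has $4^{k+1}$ nonzero coordinates, each equal to $8^{-k-1}$. Its norm is $4^{-k-1}$, so $Q_k(x_\omega)=w_\nu$. Summing over $k$ gives
\begin{equation}\label{leaf}
p_\omega=\Phi(x_\omega)\in S\quad\text{for every complete branch }\omega.
\end{equation}
On the other hand, if $\sigma$ is an immediate successor of $\nu$, then $p_\nu$ and $p_\sigma$ are not both in $S$. Otherwise $l(\sigma)d_\sigma=\Phi(x')-\Phi(x)$ with $\|x'-x\|\le\frac54l(\sigma)$. This gives $\dd(d_\sigma,H)\le\frac14$, contrary to (b).

\emph{Step 3: the walk.} Let $\bar p:=p_\omega$ for any complete branch $\omega$, and suppose that $U$ and $f$ as in the statement exist. By Step 2 there is an initial segment $\sigma$ of $\omega$, of time $s$, such that $p_\sigma\notin S$ and the closed ball $W$ with center $p_\sigma$ and radius $T-s$ lies in $U$. Then $f(p_\sigma)>0$, and $p_\nu\in W$ for all $\nu\succeq\sigma$. Put $\varepsilon:=f(p_\sigma)/(2T)$. Call an immediate successor $\nu'$ of a node $\nu\succeq\sigma$ \emph{good} if
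$$
f(p_{\nu'})\ge f(p_\nu)-\varepsilon\,l(\nu').
$$

For $p\in W$ choose $r(p)>0$ so that \eqref{ac} holds on $\B(p,2r(p))$ with constant $\varepsilon/2$. If $\|p_\nu-p\|<r(p)$, then $\nu$ has a good successor of every admissible step length $l\le r(p)$. To see this, take $v\in\hat\partial f(p_\nu)$ and use (a) to choose $\nu'$ with $l(\nu')=l$ and $\langle v,d_{\nu'}\rangle\ge-\varepsilon/2$.

Starting from $\sigma$, we build an infinite branch. At the current node $\nu$, let $R>0$ be the time remaining until the next endpoint of a period. Move to a good successor of step length $2^{-j}R$, with $j\ge0$ as small as possible. Such a successor exists by the preceding paragraph with $p=p_\nu$.

The step lengths are summable, so the points $p_\nu$ converge to some $p\in W$. By the minimality of $j$, every sufficiently late step either finishes a period or has length greater than $r(p)/2$. The second alternative occurs only finitely often, so the branch is complete. By \eqref{leaf}, $p\in S\cap U$. But $f(p)\ge f(p_\sigma)-\varepsilon T>0$, a contradiction.

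The last assertion of the theorem follows from Lemma~\ref{L1}(a), since the norm of a $C^1$ mapping is convex-composite.
\end{proof}

\section{Conclusions}

For continuous functions on an Asplund space, the dual characterization of error bounds at points of the solution set persists under convex-composite constraints exactly when the epigraph is subsmooth. In separable Asplund spaces and in superreflexive spaces, subsmooth sets are locally the solution sets of convex-composite inequalities with an error bound, and locally Lipschitz approximately convex functions are convex-composite. For locally Lipschitz functions on these spaces, convex-composite structure is therefore necessary as well as sufficient. The representation of sets fails in $C[0,1]$. We do not know whether Theorems~\ref{T3} and \ref{T4} hold in every nonseparable Asplund space, nor whether Theorem~\ref{T4} holds in every separable Banach space.

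\end{document}
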